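Claude

*Autonomous unpublished manuscript*

LETTER

# What Soft-Margin Adaboost Estimates

Adaboost$_{Reg}$, the soft-margin version of Adaboost, resists noise by mistrusting examples that have carried large weights in the past. Because it is defined by its history and not by a loss function, it has been unclear what it minimizes, whether it is consistent, and how its output relates to conditional probabilities. This letter answers the three questions for long runs. We prove that the predictor, divided by a number that the algorithm already computes, nearly minimizes the truncated power loss $(1-yH)_+^{3/2}$. The error is uniform over all samples and vanishes with the regularization constant. The result covers the original line search, whose steps are too long for the usual descent argument. It follows that Adaboost$_{Reg}$ with decision trees is universally consistent when it is never stopped, also under a vanishing fraction of arbitrary outliers. Conditional probabilities are recovered through a square-root link, whereas the log-loss of the logistic link diverges.

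## 1 Introduction

A boosting algorithm derived from a convex loss $L$ comes with a statistical model, in which $L'(H)/L'(-H)$ converts the predictor $H$ into odds (Friedman, Hastie, & Tibshirani, 2000; Zhang, 2004). Kanamori, Takenouchi, Eguchi, and Murata (2007) based a theory of robust boosting on this correspondence. Among all losses that share a model, they found the one least sensitive to outliers.

The strongest competitor in their experiments lies outside that theory. Adaboost$_{Reg}$ (Rätsch, Onoda, & Müller, 1999, 2001) adds to the margin of each example a term that grows with its average past weight. It classified well under contamination, but its probability estimates were poor. Kanamori et al. had to guess the model, and they chose the logistic one. They named the true relation between its predictors and conditional probabilities as the step needed for a theoretical justification of the algorithm.

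It has long been noted that Adaboost$_{Reg}$ is hard to connect to an optimization problem (Meir & Rätsch, 2003). Sun, Todorovic, and Li (2006) motivated similar algorithms by penalizing skewed weights in a minimax problem. Guarantees for soft margins were obtained by designing other algorithms around an explicit convex program (Demiriz, Bennett, & Shawe-Taylor, 2002; Warmuth, Glocer, & Rätsch, 2008; Shalev-Shwartz & Singer, 2010). Recent robust boosters also take that route (Mazuelas & Álvarez, 2025). The classical consistency theorems concern a fixed loss, together with a norm constraint (Lugosi & Vayatis, 2004) or early stopping (Zhang & Yu, 2005; Bartlett & Traskin, 2007). We know of no convergence or consistency theorem for Adaboost$_{Reg}$ itself.

We show that the memory of the algorithm replaces the exponential loss by a different one. Let $\theta$ be the negative logarithm of the criterion that the algorithm minimizes in each round. For the usual quadratic mistrust, the model is

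$$P(y|x)=\frac{\sqrt{(\theta+yH(x))_+}}{\sqrt{(\theta+H(x))_+}+\sqrt{(\theta-H(x))_+}}. \tag{1.1}$$

The main obstacle is the line search. Its steps are as large as the soft margin itself and do not tend to zero. For Adaboost, the same situation leads to a guarantee of only about half the best margin (Rätsch & Warmuth, 2005), and the best margin can indeed be missed (Rudin, Daubechies, & Schapire, 2004). Losing any constant factor here would rule out a proof of consistency. We avoid this loss by a potential that looks one step ahead.

Section 2 states the algorithm. Section 3 contains the main theorem and identifies the loss that corresponds to a general mistrust function. Consistency is established in section 4, and contamination is discussed in section 5. Section 6 gives two examples that delimit the results, and section 7 concludes. The longer proofs are in the appendices.

## 2 Boosting with Soft Margins

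Fix a sample $(x_i,y_i)$, $i=1,\ldots,n$, with $y_i=\pm1$, and write $\hat E$ for the sample average. Let $\mathcal H$ be a set of hypotheses $h:\mathcal X\to\{1,-1\}$ that is closed under negation. Let $\mathcal S[\mathcal H]$ be its linear span. For $F\in\mathcal S[\mathcal H]$, $\|F\|_1$ is the infimum of $\sum_j|\alpha_j|$ over representations $F=\sum_j\alpha_jh_j$.

A *weight* is a function $v\ge0$ on the sample with $\hat Ev=1$. Hence $v\le n$. Define

$$\operatorname{edge}(v)=\max_{h\in\mathcal H}\hat E[vyh]\in[0,1].$$

This function is convex, and $|\hat E[vyF]|\le\operatorname{edge}(v)\|F\|_1$. The algorithm is shown in Figure 1.

---

**Adaboost$_{Reg}$ with constant $c>0$ and exponent $p$**

Start with $w_1=1$ and $z_0=\theta_0=s_0=0$. For $t=1,2,\ldots$:

1. Choose $h_t\in\mathcal H$ with $\hat E[w_tyh_t]=\operatorname{edge}(w_t)$.

2. Choose $\alpha_t\ge0$, and put
$$s_t=\sum_{k\le t}\alpha_k,\qquad H_t=\sum_{k\le t}\alpha_kh_k,\qquad \mu_t=\frac1{s_t}\sum_{k\le t}\alpha_kw_k.$$

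3. Put
$$z_t=yH_t+c\,s_t\mu_t^{\,p},\qquad \theta_t=-\log\hat Ee^{-z_t},\qquad w_{t+1}=e^{\theta_t-z_t}.$$

Figure 1: The algorithm. The term $c\mu_t^p$ is the mistrust of an example.

---

Rätsch et al. (2001) use coefficients $2\alpha_t$ and weights that sum to one, so their regularization constant is $C=cn^p$. The usual exponent is $p=2$. We allow $1\le p\le2$ and put $q=1+1/p$.

Two rules for the coefficients are considered:

**S1 (line search):** $\alpha_t$ maximizes $\theta_t$ over $[a_t,\Gamma]$, where $\Gamma\ge1$, $0\le a_t\le1$, and $a_t\to0$.

**S2 (bounded steps):** the coefficients are arbitrary, subject to $\alpha_t\le\eta$ for all large $t$.

**Definition 1 (Unstopped Run).** *A run is unstopped if $s_t\to\infty$.*

The published algorithm uses line search and aborts when the coefficient is zero or exceeds a large constant. Each of its runs that does not abort follows S1 with $a_t=0$.

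With $a_t=1/t$, every run is unstopped. For $p=1$ and $c\le1$, this is also true with $a_t=0$. In that case, $\theta_t$ as a function of $\alpha_t$ has slope at least $c\hat Ew_t^2\ge c$ at zero and a bounded second derivative, so it rises by a fixed amount in each round. Since some example has $\mu_t\le1$, we have $\theta_t\le2s_t+\log n$, and hence $s_t\to\infty$.

## 3 The Loss Function and Its Associated Model

**3.1 Main Theorem.** Define the truncated power loss, its empirical risk, and the normalized predictor by

$$L_p(z)=(1+z)_+^{\,q},\qquad \hat R(F)=\hat E\,L_p(-yF),\qquad G_t=H_t/\theta_t.$$

**Theorem 1.** *There are a universal constant $\eta_0>0$ and constants $c_0,K>0$ depending only on $\Gamma$ with the following property. Take any sample, any $\mathcal H$, any $c\le c_0$, and any unstopped run under S1, or under S2 with $\eta\le\eta_0$ (set $\Gamma=1$ in this case). Then $\liminf_t\theta_t/s_t\ge c/2$, and for every $F\in\mathcal S[\mathcal H]$,*

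$$\limsup_{t\to\infty}\hat R(G_t)\le\hat R(F)+K\delta\,(1+\|F\|_1), \tag{3.1}$$

*where $\delta=1/\log(1/c)$ under S1 and $\delta=\eta+c^{1/3}$ under S2.*

The proof is in appendices A and B. The constants do not depend on $n$. Under S2, the steps may be far larger than $c$.

In the terminology of Kanamori et al. (2007), the model associated with a loss $L$ is determined by $\rho_L(z)=\frac12\log\{L'(z)/L'(-z)\}$. For $L_p$ and $|z|<1$,

$$\rho(z)=\frac1{2p}\log\frac{1+z}{1-z}. \tag{3.2}$$

Let $\bar G_t$ be $G_t$ clipped to $[-1,1]$. The resulting estimator is

$$\hat P_t(y|x)=\frac{(1+y\bar G_t(x))^{1/p}}{(1+\bar G_t(x))^{1/p}+(1-\bar G_t(x))^{1/p}}. \tag{3.3}$$

For $p=2$, this is equation 1.1. For $p=1$, it is $(1+y\bar G_t)/2$, and $L_1$ is the truncated quadratic loss. That loss also governs maximum-margin classifiers in high dimension, by a different mechanism (Shamir, 2022; Stojanovic, Donhauser, & Yang, 2022).

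**3.2 The Look-Ahead Potential.** Theorem 1 rests on showing that $\theta_t$ is at least almost $cs_t\hat E\mu_t^{p+1}$. The mistrust raises $\theta_t$ by an amount of order $c\alpha_t$ per round. Overshooting along $h_t$ can lower it by an amount of order $\alpha_t^2$. Under line search these are comparable.

However, an overshoot along $h_t$ creates an edge for $-h_t$. We give credit for that edge by defining

$$\Theta_t=\max_{h\in\mathcal H,\ |b|\le\eta}\left\{-\log\hat E\,e^{-z_t-byh}\right\},$$

so that $\theta_t\le\Theta_t\le\theta_t+\eta$.

**Lemma 1.** *Suppose that $\alpha_t\le\eta$, and let $\Delta=cs_t\mu_t^p-cs_{t-1}\mu_{t-1}^p$. There is a function $\omega$ with values in $[e^{-2\eta},e^{2\eta}]$ such that*

$$\Theta_t-\Theta_{t-1}\ge\hat E\left[w_t\,\omega\,(1-e^{-\Delta})\right].$$

**Proof.** We have $\hat E[w_te^{-byh}]=\cosh b-\hat E[w_tyh]\sinh b$. Thus the maximum in $\Theta_{t-1}$ is attained at $h_t$ and some $b^*\in[0,\eta]$. The pair $(h_t,b^*-\alpha_t)$ is admissible in $\Theta_t$, and

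$$z_t+(b^*-\alpha_t)yh_t=z_{t-1}+b^*yh_t+\Delta.$$

Put $\omega=e^{-b^*yh_t}/\hat E[w_te^{-b^*yh_t}]$. Then $\Theta_t-\Theta_{t-1}\ge-\log\hat E[w_t\omega e^{-\Delta}]$. The claim follows from $\hat E[w_t\omega]=1$ and $-\log x\ge1-x$. ∎

The bound contains no penalty for the step along $h_t$.

**3.3 General Mistrust Functions.** When the steps vanish, the correspondence is exact and is not limited to powers. Let $\varphi$ be a continuously differentiable increasing bijection of $[0,\infty)$, and put $\Phi(v)=\int_0^v\varphi$. Let $v^*$ be the unique weight that minimizes $\operatorname{edge}(v)+\hat E\Phi(v)$. Define

$$\sigma^*=\operatorname{edge}(v^*)+\hat E[v^*\varphi(v^*)],\qquad L_\varphi(z)=\int_{-1}^z\varphi^{-1}\big(\sigma^*(1+\tau)_+\big)\,d\tau.$$

**Theorem 2.** *Replace $c\mu_t^p$ by $\varphi(\mu_t)$ in Figure 1. If $\alpha_t\to0$ and $s_t\to\infty$, then $\mu_t\to v^*$, $\theta_t/s_t\to\sigma^*$, and*

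$$\hat E\,L_\varphi(-yG_t)\longrightarrow\min_{\|F\|_1\le1/\sigma^*}\hat E\,L_\varphi(-yF).$$

*For $\varphi(v)=cv^p$ and every $F\in\mathcal S[\mathcal H]$,*

$$\lim_{t\to\infty}\hat R(G_t)\le\max\left\{\hat R(F),\ (c\|F\|_1)^{1/p}\right\}. \tag{3.4}$$

The proof is in appendix C. Thus the inverse of the mistrust function plays the role of the derivative of a convex loss. For linear $\varphi$, the algorithm is mirror descent on the weights, a view known for Adaboost (Freund, Grigas, & Mazumder, 2013). For nonlinear $\varphi$, including the case $p=2$, that description no longer applies.

## 4 Consistency Without Stopping

Let $Q$ be a distribution on $\mathcal X\times\{1,-1\}$ with marginal $Q_X$ and conditional probability $P(y|x)$. Put $R(F)=\int L_p(-yF)\,dQ$. Suppose that $n$ examples are drawn independently from $Q$, and that at most $\varepsilon n$ of them are then replaced arbitrarily.

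**Theorem 3.** *Let $\mathcal H$ be countable with finite VC dimension $V$, and assume the conditions of theorem 1. For every $F\in\mathcal S[\mathcal H]$,*

$$E\Big[\limsup_{t\to\infty}R(\bar G_t)\Big]\le R(F)+K\left\{\delta(1+\|F\|_1)+\frac1c\sqrt{\frac Vn}+\varepsilon(1+\|F\|_\infty)^2\right\}, \tag{4.1}$$

*where $K$ depends only on $\Gamma$.*

**Corollary 1.** *Suppose also that $\mathcal S[\mathcal H]$ is dense in $L^2(Q_X)$. Let $n\to\infty$ with $\Gamma$ fixed, $c\to0$, $c\sqrt n\to\infty$, and $\varepsilon\to0$. Under S2, let $\eta\to0$. Then*

$$\limsup_{t\to\infty}\int\big(\hat P_t(1|x)-P(1|x)\big)^2\,dQ_X\longrightarrow0$$

*in probability. The limit superior in $t$ of the test error of $\operatorname{sign}(H_t)$ converges in probability to the Bayes error.*

On $\mathbb R^d$, decision trees of depth at most $d$ with rational thresholds have finite VC dimension. Their span contains the indicators of rational orthants, so it is dense for every $Q_X$. With these trees, unstopped Adaboost$_{Reg}$ is therefore universally consistent. For $p=2$, the condition on the original constant is $n^{3/2}\ll C\ll n^2$.

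In our scale, the formula tried by Kanamori et al. (2007) is $1/(1+e^{-2yH_t(x)})$.

**Corollary 2.** *In the setting of corollary 1, suppose that $P(1|x)\notin\{0,\frac12,1\}$ on a set of positive measure. With probability tending to one, the test log-loss of the logistic formula tends to infinity as $t\to\infty$.*

The proofs are in appendix D.

## 5 Outliers and Mislabels

Kanamori et al. (2007, theorems 2 and 3 and appendix C) showed that the gross error sensitivity of a loss $L$, in a one-dimensional submodel through $H$, is

$$\operatorname{GES}(L)=\frac{\operatorname{ess\,sup}_xL'(|H(x)|)}{2\int P(1|x)\,\rho'(H(x))\,L'(-H(x))\,dQ_X},\qquad \rho=\rho_L.$$

They also showed that the most B-robust loss for a given $\rho$ has derivative $L_\rho'=\min\{1,e^{2\rho}\}$. As in their example 3, we apply these facts to predictors with $\sup|H|<1$. For equation 3.2,

$$L_p'(z)=q\,(1+|z|)^{1/p}L_\rho'(z),\qquad |z|<1.$$

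The factor $(1+|z|)^{1/p}$ lies between $1$ and $2^{1/p}$. Therefore

$$\operatorname{GES}(L_p)\le2^{1/p}\operatorname{GES}(L_\rho).$$

For $p=2$, the implicit loss of Adaboost$_{Reg}$ is within a factor $\sqrt2$ of the most B-robust loss for its model. This agrees with the resistance to outliers seen in their experiments.

Theorem 3 gives more than an infinitesimal statement. Suppose that the model in equation 3.3 holds with a predictor $G^*\in\mathcal S[\mathcal H]$ such that $\|G^*\|_\infty\le1$. Keep $\varepsilon$ fixed and take the other limits in corollary 1. By equations 4.1 and D.1, the mean squared error of $\bar G_t$ is at most $K\varepsilon+o(1)$ after an infinite run. The constant does not depend on $\|G^*\|_1$.

Mislabels need no separate treatment. If labels are flipped with probability $\kappa(x)<1/2$, as in the model of Copas (1988) and its extensions, the Bayes rule is unchanged. Corollary 1 then applies to the flipped distribution.

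## 6 Illustrative Examples

**Example 1.** Under line search, an error term in equation 3.1 is unavoidable. Let $\mathcal X$ be one point, $\mathcal H=\{1,-1\}$, $p=1$, $a_t=0$, and $\hat Ey=b=1/2$. Let $c$ be small, and put $A=c/(1-b^2)$ and $\tau_t=\hat E[w_ty]$. Then $h_t=\operatorname{sign}\tau_t$ and

$$cw_t=A(1-b\tau_t)+yA(\tau_t-b).$$

The line search solves $\hat E[w_{t+1}(yh_t+cw_t)]=0$, which gives

$$\tau_{t+1}=-\frac{A(1-b\tau_t)}{h_t+A(\tau_t-b)},\qquad \alpha_t=\frac{\operatorname{artanh}\tau_t-\operatorname{artanh}\tau_{t+1}}{h_t+A(\tau_t-b)}.$$

This map reverses the sign of $\tau_t$ and has Lipschitz constant $O(c)$ on each side of zero. Hence $\tau_t$ approaches the cycle $\pm\tau$, where $\tau>0$ solves $\tau=A(1-\tau^2)$.

Averaging over the cycle gives $H_t/s_t\to f=Ab/(1+A\tau)$ and $\theta_t/s_t\to A(1-b\tau f)$. Therefore

$$G_t\longrightarrow\frac b{1+c\tau},$$

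whereas $\hat R$ is minimized at $b$. The weights never converge, and the steps stay near twice the soft margin $\theta_t/s_t$. With vanishing steps, equation 3.4 gives $G_t\to b$ exactly.

**Example 2.** The density assumption cannot be dropped, even if some vote is perfect. Take four inputs with true label $1$, at which $(h_1,h_2,h_3)$ equals

$$(1,1,1),\quad(1,1,-1),\quad(1,-1,1),\quad(-1,1,1).$$

Let $\mathcal H=\{\pm h_1,\pm h_2,\pm h_3\}$. The vote $h_1+h_2+h_3$ is always correct, and every predictor satisfies $F(x_4)=F(x_1)-F(x_2)-F(x_3)$.

Flip a fraction $\kappa\in(0,1/2)$ of the labels at each input. The conditional risk is strictly convex and coercive, with minimizer $z^*>0$. Let the first three inputs have equal frequency, and let the frequency of $x_4$ tend to zero. The minimizer of $\hat R$ then tends to $z^*$ at the first three inputs and hence to $-z^*$ at $x_4$.

Fix a small positive frequency for $x_4$. By theorem 1, for all small $c$, the algorithm eventually misclassifies $x_4$. Thus its memory does not protect it from the kind of failure that Long and Servedio (2010) found for convex losses.

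## 7 Conclusion

In the long run, Adaboost$_{Reg}$ nearly minimizes a truncated power loss, and its associated model is equation 3.3. It is consistent without early stopping, and its implicit loss is close to the most B-robust one. Soft-margin boosting can therefore be studied within the same framework as boosting derived from loss functions.

The results have limits. They assume an exact weak learner with binary outputs, and they describe the limit $t\to\infty$. While $cs_t$ is small, the algorithm resembles Adaboost, and we have not described the passage from the logistic model to equation 3.3. For $p>1$ and $a_t=0$, runs whose coefficients have a finite sum are not covered; the floor $a_t=1/t$ excludes them. Finally, we do not expect the rate $1/\log(1/c)$ to be sharp.

## Appendix A: Proof of Theorem 1 for Bounded Steps

The sample and all parameters are fixed, and $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$. The letter $K$ denotes constants depending only on $\Gamma$. We take $c\le1/2$. Since $s_t\to\infty$, finitely many initial rounds may be ignored, and $\sum\alpha\cdot o(1)=o(s)$.

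Within a round, $s,H,\mu,z,\theta,\Theta$ denote the values before the round, and primes denote the values after it. The round uses $w,h,\alpha$. In a relation summed over rounds, unprimed quantities denote the final state. Put

$$u=yh,\quad \gamma=\operatorname{edge}(w),\quad \sigma=\theta/s,\quad \xi=c\mu^p,\quad r=w/\mu,\quad d=\xi(pr-p+1),$$

$$\lambda=\hat E[\mu\xi],\qquad m=\hat E[w\xi],\qquad \ell=(p+1)m-p\lambda.$$

Jensen's inequality gives $\lambda\ge c$.

A coefficient $\beta$ would increase $\theta$ by

$$g(\beta)=-\log\hat E\big[we^{-\beta u-\Delta(\beta)}\big],\qquad \Delta(\beta)=c\,\frac{(s\mu+\beta w)^p}{(s+\beta)^{p-1}}-cs\mu^p.$$

The function $\Delta$ is convex, being built from the perspective of a convex function. It vanishes at zero and has slope $d$ there. Hence $\Delta(\beta)\ge\beta d$.

Since $w,\mu\le n$, we have $\mu'-\mu=O(\alpha/s)$. Differentiating in the coefficient gives $\xi'-\xi=\alpha\,o(1)$ and $s'\lambda'-s\lambda=\alpha(\ell+o(1))$. With the convexity of the edge, this yields

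$$\sum\alpha\ell=s\lambda+o(s),\qquad \sum\alpha\gamma\ge s\operatorname{edge}(\mu). \tag{A.1}$$

Lemmas 2 to 4 hold under both S1 and S2.

**Lemma 2.** *We have $|\sigma-m|\le\gamma+o(1)$, and $\sigma\le\operatorname{edge}(v)+\hat E[v\xi]+o(1)$ for every weight $v$. Moreover, $\sigma\le3/2+o(1)$, and eventually $\xi\le4$ at every example.*

**Proof.** Since $z=\theta-\log w$ and $0\le\hat E[w\log w]\le\log n$, we have $\hat E[wz]=\theta+O(1)$. Also, $\hat E[wz]=\hat E[wyH]+sm$ and $|\hat E[wyH]|\le s\gamma$. This proves the first claim.

From $w\le n$, every example satisfies

$$yH+s\xi\ge\theta-\log n. \tag{A.2}$$

Averaging against $v$ proves the second claim. Evaluating at an example with $\mu\le1$ gives $\theta\le3s/2+\log n$.

Let $c\mu_0^p=3$. At an example with $\mu\ge\mu_0$, we have $z\ge2s$, so $w\le ne^{-s/2}\le\mu_0$ for large $s$. The quantity $s(\mu-\mu_0)$ changes by $\alpha(w-\mu_0)$ in a round. These changes are bounded, and they are nonpositive whenever the quantity is nonnegative. It is therefore bounded above, and $\limsup\xi\le3$. ∎

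From now on $\xi\le4$. Thus $\lambda,m\le4$ and $\ell\le12$.

**Lemma 3.** *There are universal constants $K_0$ and $\eta_0\le\min\{1,1/(2K_0)\}$ with the following property. Let $0\le\beta\le\eta\le\eta_0$ and $1/2\le\nu\le1-K_0\eta$, and let $\omega$ take values in $[e^{-2\eta},e^{2\eta}]$. Then*

$$\hat E\big[w\omega(1-e^{-\Delta(\beta)})\big]\ge\nu\beta\ell, \tag{A.3}$$

$$g(\beta)\ge\beta(\gamma-\beta+\nu\ell). \tag{A.4}$$

**Proof.** Put $b=\beta\xi\le4\eta$. We claim that for all $r\ge0$,

$$\omega r\big(1-e^{-b(pr-p+1)}\big)\ge\nu b\big((p+1)r-p\big). \tag{A.5}$$

If $r\ge4$, the left side is at least $\omega r(1-e^{-4b})$. This is at least $3br$ when $\eta_0$ is small, which suffices.

If $r\le4$, the left side is at least $b\{r(pr-p+1)-K_1\eta\}$ for a universal $K_1$. Furthermore,

$$\begin{aligned}r(pr-p+1)-\nu\big((p+1)r-p\big)&=p(r-1)^2+(1-\nu)\big(1+(p+1)(r-1)\big)\\&\ge(1-\nu)-(1-\nu)^2\frac{(p+1)^2}{4p}\ge\frac7{16}(1-\nu).\end{aligned}$$

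Thus equation A.5 holds with $K_0=3K_1$. Multiplying it by $\mu$, averaging, and using $\Delta(\beta)\ge\beta d$ gives equation A.3.

Finally,

$$g(\beta)\ge1-\hat E[we^{-\beta u}]+\hat E\big[we^{-\beta u}(1-e^{-\Delta(\beta)})\big].$$

The first two terms equal $1-\cosh\beta+\gamma\sinh\beta\ge\beta\gamma-\beta^2$. Equation A.3 bounds the third. ∎

**Lemma 4.** *If $\liminf\sigma>0$, then*

$$\hat R(H/\theta)\le c^{1/p}\lambda/\sigma^q+o(1). \tag{A.6}$$

*If $\sigma\ge(1-\zeta)\lambda-o(1)$ with $0\le\zeta\le1/2$, then for every $F$,*

$$\hat R(H/\theta)\le\hat R(F)+2\operatorname{edge}(\mu)\|F\|_1+6\zeta+o(1). \tag{A.7}$$

**Proof.** Equation A.2 gives $1-yH/\theta\le\xi/\sigma+o(1)$. Since $\hat E\xi^q=c^{1/p}\lambda$, equation A.6 follows.

Under the second hypothesis, its right side is at most $(1-\zeta)^{-2}(c/\lambda)^{1/p}+o(1)$. Since $c/\lambda\le1$, this is at most $(c/\lambda)^{1/p}+6\zeta+o(1)$. By Hölder's inequality with exponents $p+1$ and $q$,

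$$1-\operatorname{edge}(\mu)\|F\|_1\le\hat E[\mu(1-yF)]\le(\lambda/c)^{1/(p+1)}\hat R(F)^{1/q}.$$

Take positive parts and raise to the power $q$. Using $(1-x)_+^q\ge1-2x$ for $x\ge0$, we obtain $(c/\lambda)^{1/p}\le\hat R(F)+2\operatorname{edge}(\mu)\|F\|_1$. ∎

**Proof of Theorem 1 Under S2.** Put $\nu=1-K_0\eta$. Lemma 1 and equation A.3 give

$$\Theta'-\Theta\ge\nu\alpha\ell\qquad\text{whenever }\alpha\le\eta. \tag{A.8}$$

Summing and using equation A.1, we get $\sigma\ge\nu\lambda-o(1)\ge c/2-o(1)$. Summing equation A.4 with $\beta=\alpha$ gives $\operatorname{edge}(\mu)\le\sigma+\eta+o(1)$.

At times when $\sigma\le c^{1/3}$, equation A.7 now gives the required bound. At the other times, equation A.6 gives

$$\hat R(H/\theta)\le2(c/\sigma)^{1/p}+o(1)\le2c^{1/3}+o(1).\qquad∎$$

## Appendix B: Proof of Theorem 1 for Line Search

Write $g=g(\alpha)$ for the actual gain, and $g^+,g^-$ for its positive and negative parts. Put $S=\sum g^+$ and $N=\sum g^-$, so that $\theta=S-N$. Define

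$$J=\min_v\big\{\operatorname{edge}(v)+c\hat Ev^{p+1}\big\}\le2,$$

where the minimum is over weights. Throughout, $c$ is sufficiently small in terms of $\Gamma$. We proceed in four steps.

**Proposition 1.** *We have $\sigma\ge-o(1)$ and*

$$g^-\le\alpha\big(\sigma+o(1)\big),\qquad g^-\le\alpha\big((\lambda/2-\sigma)_++o(1)\big). \tag{B.1}$$

*For each fixed $\beta\in(0,\eta_0]$, eventually*

$$\alpha(\gamma+\ell/2-\beta)\le(\Gamma/\beta)\,g^+. \tag{B.2}$$

**Proof.** Put $X=\gamma+\hat E[wd]$. For the fixed sample, $d$ is bounded, and $a_t\to0$. Hence $g\ge g(a_t)\ge a_t(X-o(1))$. Since $a_t\le\alpha$, we get $g^-\le\alpha(X^-+o(1))$.

By the Cauchy–Schwarz inequality,

$$\hat E[wd]=p\hat E[\mu\xi r^2]-(p-1)m\ge pm^2/\lambda-(p-1)m.$$

Lemma 2 gives $\gamma\ge m-\sigma-o(1)$. Because $p\le2$, it follows that $X\ge-\sigma-o(1)$. Lemma 2 also gives $\gamma\ge\sigma-m-o(1)$, whence

$$X\ge\sigma+p(m^2/\lambda-m)-o(1)\ge\sigma-\lambda/2-o(1).$$

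While $\theta\le0$, the first bound shows that a round lowers $\theta$ by at most $\alpha\,o(1)$. Any single round lowers it by $O(1)$. Thus $\theta\ge-o(s)$, and equation B.1 follows.

For equation B.2, use equation A.4 with $\nu=1/2$. If $\alpha\le\beta$, apply it to the step $\alpha$. If $\alpha>\beta$, apply it to the step $\beta$, and use $g\ge g(\beta)$ and $\alpha\le\Gamma$. ∎

**Proposition 2.** *If $J\ge c^{1/12}$, the conclusion of theorem 1 holds. If $J<c^{1/12}$, then eventually*

$$\operatorname{edge}(\mu)+\lambda\le\chi:=Kc^{1/72}. \tag{B.3}$$

**Proof.** Suppose that $J\ge c^{1/12}$. By equation B.1 and the boundedness of $\sigma$,

$$s'\theta'-s\theta=s'g+\alpha\theta\ge s'g^+-\alpha\,o(s).$$

Thus $\sum_{k\le t}s_kg_k^+\le s_t\theta_t+o(s_t^2)$.

Put $\beta=\eta_0J/32$. Over the rounds with $s_k\ge\beta s_t$, the sum of $g_k^+$ is at most $\theta_t/\beta+o(s_t)$. Apply equation B.2 to these rounds. The other rounds have total coefficient at most $\beta s_t$ and satisfy $\gamma+\ell/2\le7$. By equation A.1,

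$$J/2\le\operatorname{edge}(\mu)+\lambda/2\le8\beta+\Gamma\sigma/\beta^2+o(1).$$

Hence $\liminf\sigma\ge J^3/K\ge c^{1/4}/K\ge c/2$. Equation A.6 and $\lambda\le4$ give

$$\limsup\hat R(G_t)\le Kc^{(3-p)/(4p)}\le Kc^{1/8},$$

which implies equation 3.1.

Now suppose that $J<c^{1/12}$, and let $v$ attain $J$. Hölder's inequality gives

$$\hat E[v\xi]\le J^{1/(p+1)}\lambda^{p/(p+1)}\le4J^{1/3}.$$

By lemma 2, $\sigma\le5c^{1/36}+o(1)$. Equation B.1 then gives $S/s=\sigma+N/s\le10c^{1/36}+o(1)$. Summing equation B.2 with $\beta=c^{1/72}$ proves equation B.3. ∎

For the rest of this appendix, assume equation B.3 and set

$$\eta=100/\log(1/c),\qquad \nu=1-K_0\eta.$$

The potential $\Theta$ is defined with this $\eta$. Call a round *long* if $\alpha>\eta$. Equation A.8 covers all other rounds.

**Proposition 3.** *Eventually, every long round satisfies*

$$\Theta'-\Theta\ge\nu\alpha\ell-K(m+\chi). \tag{B.4}$$

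*The number of long rounds is at most $KS/\eta^2+O(1)$.*

**Proof.** We have $d\ge-\xi$, and $d<0$ only where $w<\mu$. For $0\le\beta\le\Gamma$, it follows that

$$\hat E\big[w(e^{-\Delta(\beta)}-1)_+\big]\le K\hat E[\mu\xi]\le K\chi. \tag{B.5}$$

By the optimality of $\alpha$, for $a_t\le\beta\le\Gamma$,

$$g\ge-\log\hat E[we^{-\beta u}]-K\chi. \tag{B.6}$$

Take $\beta=\max\{b^*,a_t\}$, where $b^*$ is the maximizer in the proof of lemma 1. This gives $\Theta'\ge\theta'\ge\Theta-a_t-K\chi$. Since $a_t\to0$ and $\nu\alpha\ell\le3\Gamma m$, equation B.4 follows.

If $\gamma\ge\eta/8$ in a round, equation B.6 with $\beta=\eta/16$ gives

$$g\ge\eta^2/256-K\chi\ge\eta^2/300.$$

Consider a long round in which both $\gamma$ and $\gamma'=\operatorname{edge}(w')$ are below $\eta/8$. We have $w'=we^{g-\alpha u-\Delta(\alpha)}$ and $|\hat E[w'u]|\le\gamma'$. Equation B.5 therefore gives

$$\frac{1-\gamma'}2\le\hat E[w'I(u=1)]\le e^{g-\alpha}\left(\frac{1+\gamma}2+K\chi\right).$$

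Since $K\chi\le\eta/16$, this implies $g\ge\alpha-\eta/2\ge\eta/2$.

Thus every long round, or the round after it, gains at least $\eta^2/300$. This proves the count. ∎

The term $m$ in equation B.4 is large only if the weight is concentrated on heavily mistrusted examples. The next proposition shows that this is rare in long rounds. A long round removes such a concentration, and rebuilding it requires a large gain in $\theta$.

**Proposition 4.** *The number of long rounds with $m>2\eta^3$ is at most $2\eta S+O(1)$.*

**Proof.** Put $\Xi=\hat E[w(\xi-\eta^3)_+]$, so that $m\le\eta^3+\Xi$ and $\Xi\le4$. Put $\psi=e^{-\alpha/\eta^2}$. Since $\xi'=\xi+\alpha\,o(1)$ and $d\ge-4$,

$$\Xi'\le e^g\Big\{\hat E\big[w(\xi-\eta^3)_+e^{\alpha(1-d)}\big]+\alpha\,o(1)\Big\}.$$

Where $\xi>\eta^3$ and $r\ge2\eta^{-5}$, we have $d\ge\xi r\ge1+\eta^{-2}$. There $e^{\alpha(1-d)}\le\psi$.

Where $r<2\eta^{-5}$, we use $w\xi\le2\eta^{-5}\mu\xi$ and

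$$e^{\alpha(1-d)}\le e^{5\alpha}\le\psi+K(1-\psi).$$

The last inequality holds because $\alpha\le K(1-\psi)$ on $[0,\Gamma]$. Altogether, eventually,

$$\Xi'\le e^g\big\{\psi\,\Xi+(1-\psi)K\eta^{-5}\chi\big\}.$$

Let $\Xi_0=\eta^3e^{-1/\eta}=\eta^3c^{1/100}$. Since $\chi=Kc^{1/72}$, we have $K\eta^{-5}\chi\le\Xi_0$ for small $c$. Hence $Y=\max\{\Xi,\Xi_0\}$ satisfies

$$Y'\le e^{g^+}\big\{\psi Y+(1-\psi)\Xi_0\big\}\le e^{g^+}Y.$$

In a long round with $m>2\eta^3$, we have $\psi\le e^{-1/\eta}$ and $Y>\eta^3$. In that case $Y'\le2e^{-1/\eta}e^{g^+}Y$.

Take logarithms and sum over all rounds. Since $\Xi_0\le Y\le4$, the number of such rounds is at most $(S+O(1))/(1/\eta-\log2)\le2\eta S+O(1)$. ∎

**Proof of Theorem 1 Under S1.** For small $c$, $\chi\le\eta^3$. By propositions 3 and 4, the sum of $m+\chi$ over the long rounds is at most $K\eta S+O(1)$. Sum equations A.8 and B.4, and use equation A.1 and $S=\theta+N$. This gives

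$$\sigma\ge\nu\lambda-K\eta\,(\sigma+N/s)-o(1). \tag{B.7}$$

Since $\eta$ is small and $\sigma\ge-o(1)$, equation B.7 implies $\lambda/2-\sigma\le N/(2s)+o(1)$.

The number $\bar N=\limsup N/s$ is finite by equation B.1. The second inequality there now gives $\bar N\le\bar N/2$, so $\bar N=0$. Equation B.7 becomes

$$\sigma\ge(1-K\eta)\lambda-o(1).$$

In particular, $\liminf\sigma\ge c/2$. Equations A.7 and B.3 yield

$$\limsup_t\hat R(G_t)\le\hat R(F)+2\chi\|F\|_1+K\eta,$$

which implies equation 3.1. ∎

## Appendix C: Proof of Theorem 2

Since $\alpha\to0$, $s\to\infty$, and $\varphi'$ is uniformly continuous on $[0,n]$,

$$\theta'-\theta=\alpha\Big(\gamma+\hat E\big[w\varphi(\mu)+w\varphi'(\mu)(w-\mu)\big]+o(1)\Big).$$

In the same round, $s\hat E[\mu\varphi(\mu)]$ increases by

$$\alpha\Big(\hat E\big[w\varphi(\mu)+\mu\varphi'(\mu)(w-\mu)\big]+o(1)\Big).$$

The two averages differ by $\hat E[\varphi'(\mu)(w-\mu)^2]\ge0$. Summing gives

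$$\sigma\ge\operatorname{edge}(\mu)+\hat E[\mu\varphi(\mu)]-o(1). \tag{C.1}$$

As in equation A.2, every example satisfies

$$yH/s+\varphi(\mu)\ge\sigma-o(1). \tag{C.2}$$

In particular, $\sigma$ is bounded. Let $(\bar\mu,\bar\sigma,f)$ be a limit point of $(\mu,\sigma,H/s)$, with functions restricted to the sample. Then $f$ lies in the convex hull of $\mathcal H$. Equations C.1 and C.2 imply that for every weight $v$,

$$\operatorname{edge}(\bar\mu)+\hat E[\bar\mu\varphi(\bar\mu)]\le\bar\sigma\le\hat E\big[v(yf+\varphi(\bar\mu))\big]\le\operatorname{edge}(v)+\hat E[v\varphi(\bar\mu)].$$

By convexity, $\Phi(v)\ge\Phi(\bar\mu)+(v-\bar\mu)\varphi(\bar\mu)$. Hence $\bar\mu$ minimizes $\operatorname{edge}(v)+\hat E\Phi(v)$, and $\bar\mu=v^*$.

For $v=v^*$, all three inequalities are equalities. Thus $\bar\sigma=\sigma^*$ and $\hat E[v^*yf]=\operatorname{edge}(v^*)$. Also, $yf+\varphi(v^*)\ge\sigma^*$, with equality wherever $v^*>0$. This means that $v^*=L_\varphi'(-yf/\sigma^*)$. For $\|F\|_1\le1/\sigma^*$, the convexity of $L_\varphi$ gives

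$$\hat EL_\varphi(-yF)-\hat EL_\varphi(-yf/\sigma^*)\ge\hat E\big[v^*y(f/\sigma^*-F)\big]\ge0.$$

This holds for every limit point, which proves the convergence claims.

For $\varphi(v)=cv^p$, the loss $L_\varphi$ is a positive multiple of $L_p$. Equation 3.4 therefore holds when $\|F\|_1\le1/\sigma^*$. Otherwise, use $c\hat E(v^*)^{p+1}\le\sigma^*$ to obtain

$$\hat R(f/\sigma^*)=\frac{c^q\hat E(v^*)^{p+1}}{(\sigma^*)^q}\le(c/\sigma^*)^{1/p}\le(c\|F\|_1)^{1/p}.\qquad∎$$

## Appendix D: Proofs of Theorem 3 and Its Corollaries

**Proof of Theorem 3.** Let $\hat R_0$ be the empirical risk before the replacement, and let a bar denote clipping to $[-1,1]$. The clipped loss takes values in $[0,4]$, is $4$-Lipschitz, and does not exceed the unclipped loss. Hence

$$\hat R_0(\bar G_t)\le\hat R(G_t)+4\varepsilon,\qquad \hat R(F)\le\hat R_0(F)+\varepsilon(1+\|F\|_\infty)^2.$$

By theorem 1, $\|G_t\|_1\le s_t/\theta_t\le3/c$ eventually. The Rademacher average of $\mathcal H$, and thus of its convex hull, is at most a universal constant times $\sqrt{V/n}$. Symmetrization and contraction (see Boucheron, Bousquet, & Lugosi, 2005, for these three facts) give

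$$E\sup_{\|G\|_1\le3/c}\big\{R(\bar G)-\hat R_0(\bar G)\big\}\le\frac Kc\sqrt{\frac Vn}.$$

Combine these bounds with equation 3.1, and use $E\hat R_0(F)=R(F)$. ∎

**Proof of Corollary 1.** For $\pi=P(1|x)$, the conditional risk on $[-1,1]$ is $\pi(1-z)^q+(1-\pi)(1+z)^q$. Its derivative vanishes at the point $G^*(x)$ that equation 3.3 maps to $\pi$. Its second derivative is at least $(q/p)2^{1/p-1}\ge1/2$. Therefore

$$R(\bar G_t)-R(G^*)\ge\frac14\int(\bar G_t-G^*)^2\,dQ_X. \tag{D.1}$$

The functional $R^{1/q}$ is Lipschitz on $L^2(Q_X)$. By density, $R(F)$ can be made arbitrarily close to $R(G^*)$ with $F\in\mathcal S[\mathcal H]$. Apply theorem 3 with $F$ fixed, let $n\to\infty$, and then let $F$ approach $G^*$. We obtain

$$E\Big[\limsup_t\int(\bar G_t-G^*)^2\,dQ_X\Big]\longrightarrow0. \tag{D.2}$$

The map in equation 3.3 is bounded and uniformly continuous, so the first claim follows. The rule $\operatorname{sign}(H_t)$ thresholds $\hat P_t$ at $1/2$. Its excess error is therefore at most $2\int|\hat P_t(1|x)-P(1|x)|\,dQ_X$, which proves the second claim. ∎

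**Proof of Corollary 2.** For large $t$, $\log(1+e^{-2yH_t})\ge2\theta_t(-y\bar G_t)_+$. By assumption,

$$\int(-yG^*)_+\,dQ=\int\min\{\pi,1-\pi\}\,|G^*|\,dQ_X>0.$$

By equation D.2, with probability tending to one, $\liminf_t\int(-y\bar G_t)_+\,dQ$ is at least half of this number. Since $\theta_t\to\infty$, the log-loss diverges. ∎

## References

Bartlett, P. L., & Traskin, M. (2007). AdaBoost is consistent. *Journal of Machine Learning Research, 8*, 2347–2368.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics, 9*, 323–375.

Copas, J. (1988). Binary regression models for contaminated data. *J. Royal Statist. Soc. B, 50*, 225–265.

Demiriz, A., Bennett, K. P., & Shawe-Taylor, J. (2002). Linear programming boosting via column generation. *Machine Learning, 46*, 225–254.

Freund, R. M., Grigas, P., & Mazumder, R. (2013). *AdaBoost and forward stagewise regression are first-order convex optimization methods*. arXiv:1307.1192.

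Friedman, J. H., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Annals of Statistics, 28*, 337–407.

Kanamori, T., Takenouchi, T., Eguchi, S., & Murata, N. (2007). Robust loss functions for boosting. *Neural Computation, 19*(8), 2183–2244.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*(3), 287–304.

Lugosi, G., & Vayatis, N. (2004). On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics, 32*(1), 30–55.

Mazuelas, S., & Álvarez, V. (2025). *Robust minimax boosting with performance guarantees*. arXiv:2510.13445.

Meir, R., & Rätsch, G. (2003). An introduction to boosting and leveraging. In *Advanced lectures on machine learning*. Berlin: Springer.

Rätsch, G., Onoda, T., & Müller, K.-R. (1999). Regularizing AdaBoost. In *Advances in neural information processing systems, 11* (pp. 564–570). Cambridge, MA: MIT Press.

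Rätsch, G., Onoda, T., & Müller, K.-R. (2001). Soft margins for AdaBoost. *Machine Learning, 42*(3), 287–320.

Rätsch, G., & Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *Journal of Machine Learning Research, 6*, 2131–2152.

Rudin, C., Daubechies, I., & Schapire, R. E. (2004). The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *Journal of Machine Learning Research, 5*, 1557–1595.

Shalev-Shwartz, S., & Singer, Y. (2010). On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. *Machine Learning, 80*, 141–163.

Shamir, O. (2022). *The implicit bias of benign overfitting*. arXiv:2201.11489.

Stojanovic, S., Donhauser, K., & Yang, F. (2022). *Tight bounds for maximum $\ell_1$-margin classifiers*. arXiv:2212.03783.

Sun, Y., Todorovic, S., & Li, J. (2006). Reducing the overfitting of AdaBoost by controlling its data distribution skewness. *International Journal of Pattern Recognition and Artificial Intelligence, 20*(7), 1093–1116.

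Warmuth, M. K., Glocer, K., & Rätsch, G. (2008). Boosting algorithms for maximizing the soft margin. In *Advances in neural information processing systems, 20*.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics, 32*(1), 56–85.

Zhang, T., & Yu, B. (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics, 33*(4), 1538–1579.
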